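# Global observability of a saturated induction motor by signal injection, under a sharp condition on flux decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combes, Malrait, Martin and Rouchon checked numerically, for one quartic magnetic energy, that signal injection restores the first-order observability of the induction motor at zero stator speed. We prove a global result for their family of energies. It holds for all positive saturation factors, provided the leakage inductance is at most twice the mutual inductance, the stator and rotor fluxes make an acute angle, and the main flux stays below an explicit bound. With injection in two directions, the measurements determine the fluxes and the stator resistance along every trajectory whose rotor flux decays no faster than an explicit rate, whatever the voltage and the load. This rate is optimal. We derive an observer which, on compact parts of the domain and for bounded voltage and speed, converges exponentially from any initial guess, up to an error of the order of the injection period. With a single injection direction first-order observability can fail, but it holds at every equilibrium of the domain when this direction is that of the main flux.

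## I. Introduction

Estimating the state of an Induction Motor (IM) from its stator voltages and currents is hardest around zero stator speed. The unsaturated model loses observability there [2] and has indistinguishable trajectories [3]. Modeling the saturation does not by itself remove the obstruction [4]. Accordingly, globally convergent observers such as [5] need an excitation condition.

High-Frequency (HF) signal injection [6], [7] gives access to the saliency created by saturation. This saliency depends on the load in an intricate way [8], and recent work selects the injection angle experimentally, from look-up tables [9]. The extraction of the corresponding "virtual measurements" is well understood [10], [11]. What they reveal about the state of the IM is much less clear. The closest work is that of Combes, Malrait, Martin and Rouchon [1], whose model we use. They conclude that injection restores first-order observability at every operating point, on the basis of condition numbers computed for one energy function. They also find that recovering the fluxes by algebraic inversion is nearly singular at some loads. We know of no proof of their conclusion, and of no global version of it.

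In this paper we treat the energy function of [1] with arbitrary positive parameters such that $L_l\le2L_m$, on the operating domain (4).

- The conclusion of [1] needs a hypothesis on the injection direction. Their motor has an equilibrium, below rated torque, at which some direction fails (Proposition 2).
- Injection along the main flux works at every equilibrium of the domain, and there it makes the algebraic inversion regular (Theorem 1).
- With two injection directions, we find exactly where the measurements are ambiguous or singular. At all such points the rotor flux is decaying (Theorem 2).
- As a consequence, the fluxes and the stator resistance are globally observable along every trajectory of the domain which does not demagnetize faster than a sharp rate. The speed and the time-varying load follow if the rotor resistance is known. This is our main result (Theorem 3).
- On compact parts of the domain, with bounded voltage and speed, this yields an observer which needs no resistance value, no mechanical model and no excitation besides the injection (Theorem 4).

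Section II presents the model and the virtual measurements. Section III deals with first-order observability, section IV with global observability, and section V with the observer.

## II. The saturated IM and its virtual measurements

### A. The model

We identify $\mathbb R^2$ with $\mathbb C$. We write $z=z_1+jz_2$, $z^*$ for the conjugate, and $z\cdot z'=\operatorname{Re}(z^*z')$. In a frame rotating at the speed $\omega_s$, the model of [1] is

$$\dot\phi_s=u_s-R_si_s-j\omega_s\phi_s,\tag{1a}$$
$$\dot\phi_r=-R_ri_r-j(\omega_s-\omega)\phi_r,\tag{1b}$$
$$\tfrac{J_l}{n}\dot\omega=n\operatorname{Im}(\phi_s^*i_s)-T_l.\tag{1c}$$

Here $x=(\phi_s,\phi_r)$ collects the stator and rotor fluxes, $u_s$ is the stator voltage, $\omega$ the rotor speed and $T_l$ the unknown load torque. The resistances $R_s,R_r$, the inertia $J_l$ and the number of pole pairs $n$ are positive constants. The currents derive from the magnetic energy $\mathcal H(x)$, as $i_s=\partial\mathcal H/\partial\phi_s$ and $i_r=\partial\mathcal H/\partial\phi_r$. Except when discussing equilibria, we use the stator frame $\omega_s=0$, which is no restriction.

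When $\phi_r\ne0$, (1b) gives

$$\frac{d}{dt}\ln|\phi_r|=-R_r\,r(x),\qquad r(x):=\operatorname{Re}\frac{i_r}{\phi_r}.\tag{2}$$

In particular $r=0$ at every equilibrium.

### B. The energy function and the operating domain

Unless otherwise stated, the energy is that of [1, eq. (18)],

$$\mathcal H=\frac{1+\varepsilon_m|\phi_s+\phi_r|^2}{4(2L_m+L_l)}|\phi_s+\phi_r|^2+\frac{1+\varepsilon_l|\phi_s+\phi_r|^2}{4L_l}|\phi_s-\phi_r|^2,\tag{3}$$

with $\varepsilon_m,\varepsilon_l>0$ and $0<L_l\le2L_m$. We call $(\phi_s+\phi_r)/2$ the main flux. The operating domain is

$$\mathcal P:=\Bigl\{x:\ \phi_s\cdot\phi_r>0,\quad \varepsilon_m|\phi_s+\phi_r|^2<\frac{L_m}{2L_l}\Bigr\}.\tag{4}$$

The motor of [1] has $L_m=0.42$ H, $L_l=0.12$ H, $\varepsilon_m=0.1\ \mathrm{Wb}^{-2}$, $\varepsilon_l=1\ \mathrm{Wb}^{-2}$, $R_r=10\ \Omega$ and $n=2$. For it, (4) allows a main flux up to $2.09$ Wb, whereas the rated voltage and frequency correspond to about $1.27$ Wb.

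We use the dimensionless parameters

$$\alpha=\frac{L_l}{2L_m+L_l},\qquad\gamma=1-\alpha\ge\frac12,\qquad h=\frac{\alpha\varepsilon_m}{\varepsilon_l},\qquad m=\min(\alpha,h),$$

and the variables

$$p=\sqrt{\varepsilon_l}(\phi_s+\phi_r),\qquad q=\sqrt{\varepsilon_l}(\phi_s-\phi_r),\qquad w=q+hp,$$
$$X=|p|^2,\qquad Y=|q|^2,\qquad Z=p\cdot q,$$
$$A=\alpha+2hX+Y,\qquad B=1+X,\qquad C=A-hB.$$

Then $4L_l\varepsilon_l\mathcal H=\alpha X+hX^2+(1+X)Y$. Differentiating once gives

$$2L_l\sqrt{\varepsilon_l}\,i_s=Ap+Bq=Cp+Bw,\qquad 2L_l\sqrt{\varepsilon_l}\,i_r=Ap-Bq.\tag{5}$$

The saliency matrix $\mathbf S:=\partial^2\mathcal H/\partial\phi_s^2$ satisfies $2L_l\mathbf S=(A+B)I+2(pw^T+wp^T)$. In complex form,

$$2L_l\,\mathbf S\tilde u=a\tilde u+2pw\,\tilde u^*,\qquad a:=A+B+2p\cdot w.\tag{6}$$

Knowing $\mathbf S$ thus amounts to knowing the real number $a$ and the complex number $pw$. In terms of $(p,w)$,

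$$\begin{aligned}a&=1+\alpha+(1+h)^2X+|w|^2+2(1-h)\,p\cdot w,\\ C&=\alpha-h+h(1+h)X+|w|^2-2h\,p\cdot w.\end{aligned}\tag{7}$$

The domain $\mathcal P$ is $\{Y<X<\gamma/(4h)\}$. On it,

$$\begin{aligned}E&:=(1+h)^2X-|w|^2=(X-Y)+2h(X-Z)\\&\phantom{:}=(1-h)(X-Y)+h\bigl(4X-|p+q|^2\bigr)\end{aligned}\tag{8}$$

is positive. Finally, set $z=q/p$ and $\sigma=A/B$. On $\mathcal P$ we have $|z|<1$ and $m\le\sigma<1$, and by (5)

$$r=\frac{B}{L_l}\operatorname{Re}\frac{\sigma-z}{1-z}.\tag{9}$$

### C. Virtual measurements

Pulsating injection along a vector $\tilde u$ provides the virtual measurement $\mathbf S\tilde u$ [1], [10]. Injection in two directions provides the whole matrix, hence the output

$$\Gamma(x):=\bigl(i_s(x),\mathbf S(x)\bigr).$$

Like [1], we study observability with these quantities as outputs. The following variant of the demodulation of [10] relates $\Gamma$ to the physical current, uniformly in time.

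Let $u_s=\bar u_s+s(\Omega t)$, where $s$ is bounded, $1$-periodic and has zero mean. Let $\Sigma$ be its zero-mean primitive, and assume that the components $\Sigma_1,\Sigma_2$ are linearly independent. A rotating voltage is an example. For $t\ge2/\Omega$, define the matrix $\hat{\mathbf S}(t)$ by the least-squares fit

$$i_s(\tau)\approx c_0+c_1\Omega(\tau-t)+\tfrac1\Omega\hat{\mathbf S}\,\Sigma(\Omega\tau),\qquad\tau\in[t-\tfrac2\Omega,t].$$

**Lemma 1.** *Assume that $x$ is bounded and that $\bar u_s$ and $\omega$ are bounded and Lipschitz, with bounds independent of $\Omega$. Then $\hat{\mathbf S}(t)=\mathbf S(x(t))+O(1/\Omega)$, uniformly in $t$.*

*Proof.* By (1), $x$ is uniformly Lipschitz. Hence $\bar x:=x-(\Sigma(\Omega t)/\Omega,0)$ has a bounded and uniformly Lipschitz derivative. On the window, Taylor's formula gives

$$i_s(x(\tau))=i_s(\bar x(\tau))+\tfrac1\Omega\mathbf S(x(t))\Sigma(\Omega\tau)+O(\Omega^{-2}),$$

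and $i_s(\bar x(\tau))$ is affine in $\tau$ up to $O(\Omega^{-2})$.

The functions $1$, $\theta$, $\Sigma_1(\theta+\Omega t)$, $\Sigma_2(\theta+\Omega t)$ are independent on $\theta\in[-2,0]$. Indeed, in a linear relation, periodicity removes $\theta$ and the zero mean then removes $1$. Their Gram matrix is continuous and periodic in $\Omega t$, so its inverse is bounded. The fitted coefficient $\hat{\mathbf S}/\Omega$ therefore has error $O(\Omega^{-2})$. ∎

## III. First-order observability with pulsating injection

First-order observability at an equilibrium means observability of the linearization of (1), with state $(x,\omega,T_l)$, $\dot T_l=0$, and output $(i_s,\mathbf S\tilde u)$. The vector $\tilde u\neq0$ is constant.

### A. A criterion at zero stator speed

At an equilibrium with $\phi_r\ne0$, let

$$\mathcal V:=\{v\in\mathbb R^4:\ di_s(v)=0,\ dr(v)=0\}.$$

This space is nonzero. It is the linear counterpart of the family of indistinguishable steady states of [4].

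**Proposition 1.** *Let $\mathcal H$ be any $C^3$ energy, and consider an equilibrium with $\omega_s=0$ and $\phi_r\ne0$. If $d\mathbf S(v)\tilde u=0$ for some nonzero $v\in\mathcal V$, first-order observability fails. The converse holds when $\partial i_s/\partial\phi_r$ is invertible.*

*Proof.* The linearization of (1b) is

$$\delta\dot\phi_r/\phi_r=-R_r\,\delta(i_r/\phi_r)+j\,\delta\omega.\tag{10}$$

Take $\delta x=v$ as in the statement. The real part of the right-hand side vanishes. Choose $\delta\omega$ to cancel the imaginary part, and $\delta T_l$ to balance (1c). This gives a nonzero constant solution with zero output.

Conversely, consider a nonzero solution with zero input and output. By (1a), $\delta\phi_s$ is constant. Since $\delta i_s=0$, so is $\delta\phi_r$. Then (10) shows that $\delta x\in\mathcal V$. If $\delta x$ were zero, (10) and (1c) would give $\delta\omega=\delta T_l=0$. ∎

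Saliency alone is therefore not enough. Take (3) with $\varepsilon_m=0$, at a magnetized standstill without load, so that $Ap=Bq$ and $pw\ne0$. The vector $(\delta p,\delta q)=(jp,-jq)$ lies in $\mathcal V$ and annihilates $d\mathbf S$, so every direction $\tilde u$ fails. A failure also occurs for the parameters of [1].

**Proposition 2.** *For the motor of [1], there are an equilibrium in $\mathcal P$, with $\omega_s=0$ and torque below the rated $5$ N·m, and a direction $\tilde u$ for which first-order observability fails.*

*Proof.* Here $\alpha=1/8$ and $h=1/80$. Every $x$ with $r=0$, that is $(A+B)Z=AX+BY$, is an equilibrium at $\omega_s=0$ for suitable $u_s,\omega,T_l$. Take $p=2$, let this relation define $Z$ as a function of $Y$, and set

$$q=\tfrac12\bigl(Z+j\sqrt{4Y-Z^2}\bigr).$$

On $[0,1/40]$ the radicand increases from a negative value to $53/980$. Let $Y_0$ be its zero. We obtain a path of equilibria in $\mathcal P$, indexed by $Y\in[Y_0,1/40]$. Along it the torque $n(B-A)\sqrt{4Y-Z^2}/(4L_l\varepsilon_l)$ is less than $4.7$ N·m.

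By (6), $\det d\mathbf S(v)$ has the sign of the quadratic form $Q(v)=(\delta a)^2-4|\delta(pw)|^2$.

At $Y=Y_0$, both $p$ and $q$ are real. The vector $(\delta p,\delta q)=(jB,-jA)$ lies in $\mathcal V$ and has $\delta a=0$, so $Q\le0$.

At $Y=1/40$ we have $A=1/4$, $B=5$ and $Z=3/14$. With $\delta A=\delta X/40+\delta Y$, the equations of $\mathcal V$ are

$$A\,\delta p+B\,\delta q+p\,\delta A+q\,\delta X=0,\qquad29\,\delta X+1640\,\delta Y=980\,\delta Z.$$

Their solution with $\operatorname{Re}\delta p=1$ is, to three decimals, $\delta p=1+1.594j$ and $\delta q=-0.147-0.173j$. It has $\delta a>4$ and $2|\delta(pw)|<1$, so $Q>0$.

Consider the set of $Y$ for which $\mathcal V$ contains a unit vector with $Q\le0$, and the corresponding set for $Q\ge0$. They are closed, nonempty and cover the interval, so they meet. At a common point $Q$ has a nontrivial zero $v\in\mathcal V$. Take $\tilde u$ in the kernel of $d\mathbf S(v)$ and apply Proposition 1. ∎

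### B. Injection along the main flux

We now exhibit a direction for which the four measurements determine the four flux components locally, without time differentiation.

**Theorem 1.** *Let $x\in\mathcal P$ satisfy $r(x)\le0$, and let $\tilde u$ be a constant nonzero vector parallel to the main flux at $x$. Then the Jacobian of $(i_s,\mathbf S\tilde u)$ is invertible at $x$. In particular, with this direction, every equilibrium in $\mathcal P$ is first-order observable, whatever $\omega_s$.*

*Proof.* Put $b=B/X>1+4h$, $\beta=E/X$ and $\varrho=z_1+2h-\sigma$. By (9), $r\le0$ means $z_2^2\le(1-z_1)(z_1-\sigma)$. Hence

$$0<z_1<1,\qquad\varrho>0,\qquad z_2^2\le\varrho(1-z_1),\qquad0<\beta\le(1-z_1)(1+z_1+2h).\tag{11}$$

Write a kernel vector as $\delta p=\zeta p$, $\delta w=\nu p-\zeta w$, so that $\delta(pw)=\nu p^2$. By (6), $\delta\mathbf S\,p=0$ reads $\delta a+2X\nu=0$, so $\nu$ is real. From (7),

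$$\delta a=2X\bigl[\beta\zeta_1+2(1-h)z_2\zeta_2+(1+z_1)\nu\bigr],$$
$$\delta C=2X\bigl[(\beta-1-h)\zeta_1-2hz_2\zeta_2+z_1\nu\bigr],\qquad\delta B=2X\zeta_1.$$

The condition $\delta a+2X\nu=0$, and the imaginary and real parts of $\delta(Cp+Bw)/(Xp)=0$, become

$$\beta\zeta_1+2(1-h)z_2\zeta_2+(2+z_1)\nu=0,\tag{12a}$$
$$b\varrho\,\zeta_2=(2-b)z_2\zeta_1,\tag{12b}$$
$$\bigl(2\beta-2(1-z_1)-b\varrho\bigr)\zeta_1+(b-4h)z_2\zeta_2+(b+2z_1)\nu=0.\tag{12c}$$

Subtracting twice (12a) from (12c) gives $(b-4)(\nu+z_2\zeta_2)=(b\varrho+2(1-z_1))\zeta_1$. Eliminating $\nu$ and $\zeta_2$ then yields $\mathcal D\zeta_1=0$, where

$$\mathcal D=b\varrho+2(1-z_1)+\frac{b-4}{2+z_1}\Bigl[\beta+\frac{(b-2)(z_1+2h)z_2^2}{b\varrho}\Bigr].$$

If $b\ge4$, then $\mathcal D>0$. If $b<4$, (11) shows that $\mathcal D\ge b\varrho>0$ as soon as

$$\Lambda:=(4-b)\bigl[1+(z_1+2h)\max(1,2-2/b)\bigr]\le4+2z_1.$$

For $2\le b<4$ we have $(4-b)(2-2/b)\le2$, so $\Lambda\le4-b+2z_1+4h<4+2z_1$. For $b<2$ we have $h<1/4$ and $4-b<3-4h$, so

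$$4+2z_1-\Lambda\ge(1-z_1)(1-2h)+2hz_1+8h^2>0.$$

Thus $\zeta_1=0$, and (12) gives $\zeta_2=\nu=0$.

At an equilibrium, a solution of the linearization with zero input and output therefore has $\delta x\equiv0$. Then (1b) and (1c) give $\delta\omega=\delta T_l=0$. ∎

## IV. Global observability with injection in two directions

### A. The mirror set

The output $\Gamma$ is not injective on $\mathcal P$, but its ambiguities can be located exactly. Define

$$\mathcal M:=\{x\in\mathcal P:\ B|w|=|C||p|\},\qquad\kappa:=\frac1{L_l+L_m\max(1,\varepsilon_l/\varepsilon_m)}.\tag{13}$$

Equivalently, $1/\kappa=L_l\bigl(1+\gamma/(2m)\bigr)$.

**Theorem 2.**

1. *A point $x\in\mathcal P$ belongs to $\mathcal M$ if and only if $d\Gamma(x)$ is not injective or another point of $\mathcal P$ has the same output.*
2. *The map $x\mapsto(\Gamma(x),\phi_s)$ is an injective immersion on $\mathcal P$.*
3. *On $\mathcal M$ we have $r>\kappa$. On $\mathcal P\setminus\mathcal M$ we have $i_s\ne0$.*

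*Proof.* Let $x\in\mathcal M$. If $Cp=Bw$, then $(\delta p,\delta w)=(jp,-jw)$ lies in the kernel of $d\Gamma$. Otherwise $C\ne0$, and the reflection of the plane which exchanges $Cp$ and $Bw$ sends $(p,w)$ to the different point $(Bw/C,Cp/B)$. It preserves $X,Y,Z$, $pw$ and $Cp+Bw$, hence $\mathcal P$ and $\Gamma$. This proves one direction of part 1.

For the other direction and for part 2, we treat two situations together.

- *Pair.* Two distinct points $x_\pm\in\mathcal P$ have the same output. We write $\langle f\rangle=(f(x_+)+f(x_-))/2$ and $\delta f=(f(x_+)-f(x_-))/2$, and $(p,w)$ denotes the midpoint.
- *Tangent vector.* A nonzero vector lies in the kernel of $d\Gamma$ at $(p,w)\in\mathcal P$. Then $\langle f\rangle$ is the value of $f$, and $\delta f$ is its differential on that vector.

We must show that the points involved lie in $\mathcal M$ and that $\delta\phi_s\ne0$. In both situations, (5) and (6) give exactly

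$$p\,\delta w+w\,\delta p=0,\qquad\delta a=0,\qquad\langle C\rangle\delta p+\langle B\rangle\delta w+p\,\delta C+w\,\delta B=0.\tag{14}$$

If $p=0$, which can only occur for a pair, then $\delta p\ne0$ and so $w=0$. Thus $x_-=-x_+$ and $\delta\phi_s\ne0$. Since $i_s$ is odd, it vanishes at both points, and they lie in $\mathcal M$ by (5). From now on $p\ne0$.

*Reduction to one complex equation.* Put $k=w/p$ and $X_0=|p|^2$. By (14), $\delta p=\zeta p$ and $\delta w=-\zeta w$ for some $\zeta\ne0$. Let $X_1=|\zeta|^2X_0$ for a pair, and $X_1=0$ for a tangent vector. Then

$$N:=\langle X\rangle=X_0+X_1<\frac{\gamma}{4h},\qquad\langle|w|^2\rangle=|k|^2N,\qquad\langle p\cdot w\rangle=(X_0-X_1)k_1,$$
$$\delta X=2X_0\zeta_1,\qquad\delta|w|^2=-2X_0|k|^2\zeta_1,\qquad\delta(p\cdot w)=2X_0k_2\zeta_2.$$

In particular $\beta:=(1+h)^2-|k|^2=\langle E\rangle/N$ is positive. By (7), $\delta a=0$ reads $\beta\zeta_1+2(1-h)k_2\zeta_2=0$. Hence

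$$\zeta=\vartheta\bigl(j\beta-2(1-h)k_2\bigr)$$

for some real $\vartheta\ne0$. Using (7) again,

$$\delta B=-4\vartheta X_0k_2(1-h),\qquad\delta C=-4\vartheta X_0k_2(\beta-1+h^2).$$

The last equation of (14), divided by $\vartheta p$, is now

$$\bigl(j\beta-2(1-h)k_2\bigr)\bigl(\langle C\rangle-\langle B\rangle k\bigr)=4X_0k_2G,\qquad G:=\beta-(1-h)(1+h-k).\tag{15}$$

Suppose $k_2=0$. Then $\zeta$ is imaginary, $\delta B=\delta C=0$, and $k=C/B=\sigma-h$ at the points involved. For a pair, $p_\pm=(1\pm\zeta)p$ and $w_\pm=(1\mp\zeta)kp$, so the two points are mirror images with $|w_\pm|=|k||p_\pm|$. In both situations the points lie in $\mathcal M$, and $\delta(p+q)=(1-\sigma)\zeta p\ne0$, as required. It remains to exclude $k_2\ne0$.

*The case $k_2\ne0$, $h\le1$.* Let $D=\langle X-Y\rangle>0$, and note that $(1+h)B-C=\gamma+2h+X-Y$. Multiply (15) by the conjugate of $\langle C\rangle-\langle B\rangle k$ and take imaginary parts:

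$$\beta\,\bigl|\langle C\rangle-\langle B\rangle k\bigr|^2=4X_0k_2^2\bigl[\beta\langle B\rangle-(1-h)(\gamma+2h+D)\bigr].$$

The left-hand side is at least $\beta\langle B\rangle^2k_2^2>0$, so the bracket is positive. Using $X_0\le N$ and $\langle B\rangle=1+N$, we get

$$(1-h)(\gamma+2h+D)\le F\langle E\rangle,\qquad F:=\frac{(1+N)(3N-1)}{4N^2}=1-\frac{(N-1)^2}{4N^2}.$$

It follows that $0\le F\le1$. By (8), $\langle E\rangle\le(1-h)D+4hN$. Therefore

$$(1-h)(\gamma+2h)\le4hNF=h\Bigl(3N+2-\frac1N\Bigr)<\frac{3\gamma}4+2h-4h^2,$$

where the last step uses $4hN<\gamma<1$. This says $\gamma/4-\gamma h+2h^2<0$. But this quantity is at least $\gamma(\frac12-h)^2$, a contradiction.

*The case $k_2\ne0$, $h>1$.* Here $G_2=(1-h)k_2$ and $G_1=\beta+(h-1)(1+h-k_1)\ge\beta$, since $|k|<1+h$. Divide (15) by $j\beta-2G_2$ and take imaginary parts:

$$1+N=4X_0\frac{\beta G_1+2G_2^2}{\beta^2+4G_2^2}\le\frac{4X_0G_1}{\beta}=4X_0+\frac{4(h-1)X_0(1+h-k_1)}{\beta}.$$

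On the other hand, (8) gives

$$\beta N\ge2h\langle X-Z\rangle=2h\bigl[X_0(1+h-k_1)+X_1(1+h+k_1)\bigr]\ge2hX_0(1+h-k_1).$$

Combining the two, $1\le(5-2/h)N<(5h-2)/(4h^2)$. This is impossible because $4h^2-5h+2>0$. Parts 1 and 2 are proved.

*Part 3.* If $i_s=0$, then $Cp=-Bw$, so $x\in\mathcal M$. On $\mathcal M$ we have $|z+h|=|\sigma-h|$, hence $z_1\le\sigma-2\min(\sigma,h)\le\sigma-2m$. By (9),

$$\frac{L_lr}{B}=1-(1-\sigma)\operatorname{Re}\frac1{1-z}\ge1-\frac{1-\sigma}{1-z_1}\ge\frac{2m}{1-\sigma+2m}.$$

Since $\gamma\ge1/2$, we have $B-A\le\gamma+X\le\gamma B^2$. Thus

$$0<\frac1r\le L_l\Bigl(\frac1B+\frac{B-A}{2mB^2}\Bigr)<L_l\Bigl(1+\frac\gamma{2m}\Bigr)=\frac1\kappa.\qquad∎$$

We will use Theorem 2 in the following quantitative form.

**Lemma 2.** *For every compact $K\subset\mathcal P$ there are $\kappa_1>\kappa$ and $L>0$ such that, for all $x,x'\in K$,*

$$r(x)\le\kappa_1\ \Longrightarrow\ |x-x'|\le L|\Gamma(x)-\Gamma(x')|\ \text{ and }\ |i_s(x)|\ge1/L,\tag{16a}$$
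$$|x-x'|\le L\bigl(|\Gamma(x)-\Gamma(x')|+|\phi_s-\phi_s'|\bigr).\tag{16b}$$

*The same is true for every energy close enough to (3) in the $C^3$ norm on a ball containing $K$.*

*Proof.* Choose $\kappa_1>\kappa$ such that $r>\kappa_1$ on the compact set $K\cap\mathcal M$. The bound on $i_s$ follows by compactness.

If the first bound of (16a) failed for every $L$, we could extract convergent sequences of pairs along which $|\Gamma(x)-\Gamma(x')|/|x-x'|\to0$, with the limit of $x$ outside $\mathcal M$. If the two limits differ, they have the same output. If they coincide, the normalized differences accumulate at a kernel vector of $d\Gamma$. Both contradict part 1 of Theorem 2. The same argument with part 2 proves (16b).

A $C^3$-small change of energy changes $r$ and $i_s$ uniformly little on $K$, and changes $\Gamma$ by a map with Lipschitz constant less than $1/(2L)$. So (16) persists with the constants $2L$ and $(\kappa+\kappa_1)/2$. ∎

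### B. Observability along trajectories

By (2) and Theorem 2, the motor can remain in the mirror set only by losing its rotor flux. This leads to the main result. Voltages and load torques are now arbitrary integrable functions of time.

**Theorem 3.** *Consider two solutions of (1) on $[0,T]$, $T>0$, with fluxes $x,x'$ in $\mathcal P$, the same voltage and the same output $\Gamma$. Their load torques and their resistances may differ. Assume that the first one satisfies*

$$|\phi_r(T)|\ge e^{-\kappa R_rT}|\phi_r(0)|.\tag{17}$$

1. *Then $x=x'$ on $[0,T]$, and $R_s=R_s'$.*
2. *If moreover $R_r=R_r'$, or if $|\phi_r|$ is not constant, then $R_r=R_r'$, $\omega=\omega'$, and $T_l=T_l'$ almost everywhere.*
3. *For all admissible parameters, part 1 becomes false if $\kappa$ is replaced by any larger constant, even when the resistances are known.*

*Proof.* Apply Lemma 2 to a compact set containing both trajectories. By (2) and (17), $r(x(t_0))\le\kappa$ at some time $t_0$. Hence $r(x)\le\kappa_1$ on an interval of positive length. There (16a) gives $x=x'$ and $i_s\ne0$, so $R_s=R_s'$ by (1a). Then $\phi_s-\phi_s'$ is constant on $[0,T]$, hence zero, and (16b) proves part 1.

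Subtracting the two equations (1b) gives $(R_r-R_r')i_r=j(\omega-\omega')\phi_r$, and so $(R_r-R_r')r=0$. If $|\phi_r|$ is not constant, $r$ is not identically zero and $R_r=R_r'$. Once the rotor resistances agree, $\omega=\omega'$, and (1c) gives the load. This proves part 2.

For part 3, fix $\kappa'>\kappa$. For small $p$, the implicit function theorem solves

$$q=(\sigma-h)p^*-hp,\qquad\sigma B=A,$$

with a smooth function $\sigma=\alpha+O(|p|^2)$. On the resulting surface $Cp+Bw$ and $pw$ are real, so $\Gamma(x^*)=\Gamma(x)$. Moreover

$$\operatorname{Im}(p+q)=(1-\sigma)p_2,\qquad p-q=(1+2h-\sigma)p_1+j(1+\sigma)p_2.\tag{18}$$

Let $p=\rho e^{j\theta}$ with $0<\theta<\pi/2$. As $\rho\to0$, $z$ tends to $(\alpha-h)e^{-2j\theta}-h$. This in turn tends to $\alpha-2m\in(-1,1)$ as $\theta\to0$ if $h\le\alpha$, and as $\theta\to\pi/2$ if $h>\alpha$. By (9), the corresponding limit of $r$ is $\kappa$. We can therefore fix $\theta$, and then a small $\rho$, such that $x\in\mathcal P$ and $r(x)<\kappa'$. Since $p_1\neq0$, (18) shows that for small $\rho$ the functions $\operatorname{Im}\phi_s$ and $|\phi_r|$ are local coordinates on the surface.

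Keep $\operatorname{Im}\phi_s$ constant and let $|\phi_r|$ follow (2) for a short time. Define $u_s$ by (1a), $\omega$ by the imaginary part of (1b) divided by $\phi_r$, and $T_l$ by (1c). We obtain a solution which satisfies (17) with $\kappa'$, and whose voltage is real. Then $(x^*,-\omega,-T_l)$ is a solution with the same voltage and output. It is a different one because $p_2\ne0$. ∎

Condition (17) holds on every interval when the flux magnitude is constant, in particular at zero stator speed. It holds on every long enough interval when $|\phi_r|$ stays between two positive bounds. For the motor of [1], the critical time constant $1/(\kappa R_r)$ is $0.432$ s.

The alternative in part 2 is the classical ambiguity between slip and rotor resistance, and it cannot be dropped. If $|\phi_r|$ is constant, $i_r/\phi_r$ is imaginary, and a change of $R_r$ in (1b) can be absorbed in $\omega$.

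## V. A globally convergent observer

An algebraic estimate of the fluxes can be validated without knowing the true state: by (16a), it is accurate whenever its own value of $r$ is at most $\kappa$. The observer uses this estimate only at such times.

Fix a compact set $K\subset\mathcal P$. Let $y(t)$ be a measurement with $|y-\Gamma(x)|\le\eta$, and let $i_y$ be its current component. Let $\check x(t)$ minimize $|\Gamma(\cdot)-y(t)|$ over $K$. With gains $\lambda,\mu>0$, set

$$g=\lambda\max\bigl(0,\kappa-r(\check x)\bigr),\qquad\varphi=\psi-\hat R_s\chi,$$

where

$$\dot\psi=u_s-g(\psi-\check\phi_s),\qquad\dot\chi=i_y-g\chi,\qquad\dot{\hat R}_s=\mu g\,\chi\cdot(\varphi-\check\phi_s),\tag{19}$$

and $\chi(0)=0$. The final estimate $\hat x(t)$ minimizes $|\Gamma(x')-y|+|\phi_s'-\varphi|$ over $x'\in K$. Any measurable choice of the two minimizers is allowed. The filters (19) are those of a standard adaptive observer [12], [13]; the point here is the choice of $g$.

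**Theorem 4.** *Fix the motor, $K$, the gains, and bounds on $|u_s|$ and $|\omega|$. There are $c,\varsigma,\eta_0>0$ such that, for every trajectory in $K$ obeying these bounds, every $\eta\le\eta_0$ and all $\psi(0),\hat R_s(0)$,*

$$|\hat x(t)-x(t)|+|\hat R_s(t)-R_s|\le c\,e^{-\varsigma t}\bigl(|\psi(0)-\phi_s(0)|+|\hat R_s(0)-R_s|\bigr)+c\,\eta.$$

*Proof.* All constants below depend only on the fixed data. Let $g_0=\lambda\max(0,\kappa-r(x))$. We have $|\Gamma(\check x)-\Gamma(x)|\le2\eta$. If $g>0$ or $g_0>0$, (16a) gives $|\check x-x|\le2L\eta$. Hence, at all times,

$$g-g_0=O(\eta),\qquad g(\check\phi_s-\phi_s)=O(\eta).$$

Since $\ln|\phi_r|$ is bounded on $K$, (2) gives a constant $c_0>0$ such that

$$\int_{t_1}^{t_2}g_0\ge\lambda\kappa(t_2-t_1)-c_0\qquad(t_1\le t_2).\tag{20}$$

For small $\eta_0$, the same holds for $g$ with $\lambda\kappa/2$ in place of $\lambda\kappa$. Consequently $\chi$ is bounded. The errors $d=\psi-R_s\chi-\phi_s$ and $\tilde R=\hat R_s-R_s$ satisfy

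$$\dot d=-gd+O(\eta),\qquad\dot{\tilde R}=-\mu g|\chi|^2\tilde R+O(|d|+\eta).\tag{21}$$

The first equation gives the announced bound for $d$.

To use the second, we bound $\int g|\chi|^2$ from below. By (20), every interval of length $2c_0/(\lambda\kappa)$ contains a time $t_0$ with $g_0(t_0)\ge\lambda\kappa/2$. At that time $|i_s|\ge1/L$. The trajectory is uniformly Lipschitz. So there is a fixed $\Delta>0$ such that, for small $\eta_0$, on $I=[t_0,t_0+\Delta]$ we have $g\ge\lambda\kappa/4$, and the component of $i_y$ along $i_s(t_0)$ is at least $1/(2L)$.

The component $f$ of $\chi$ in this direction then satisfies $\dot f+gf\ge1/(2L)$ on $I$. Multiplying by $(t-t_0)(t_0+\Delta-t)$ and integrating by parts gives

$$\frac{\Delta^3}{12L}\le\Bigl(\Delta+\frac{\Delta^2}4\sup g\Bigr)\int_I|f|.$$

By the Cauchy–Schwarz inequality, $\int_Ig|\chi|^2$ is bounded below by a positive constant. Since such an interval occurs in every window of a fixed length, (21) gives the announced bound for $\tilde R$.

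Finally $\varphi-\phi_s=d-\tilde R\chi$, and (16b) yields $|\hat x-x|\le2L(\eta+|\varphi-\phi_s|)$. ∎

Theorem 4 applies to the motor with its HF ripple, without averaging. Under the assumptions of Lemma 1 and for large $\Omega$, take $y=(i_s,\hat{\mathbf S})$. The fluxes, the electromagnetic torque and $R_s$ are then estimated with asymptotic error $O(1/\Omega)$.

If $R_r$ is known, the speed follows from $\omega=\operatorname{Im}\bigl((\dot\phi_r+R_ri_r)/\phi_r\bigr)$. Under the same assumptions $\dot\phi_r$ is uniformly Lipschitz. Replacing it by a difference quotient of $\hat\phi_r$ with step $\Omega^{-1/2}$ gives $\omega$ with asymptotic error $O(\Omega^{-1/2})$.

The proofs of Theorem 4 and of parts 1 and 2 of Theorem 3 use the form of the energy only through (16). By Lemma 2, these results also hold on $K$ for every energy sufficiently $C^3$-close to (3).

## VI. Conclusion

For the saturated IM (3) on the domain (4), injection in two directions makes the fluxes and the stator resistance globally observable, unless the rotor flux decays faster than the sharp rate $\kappa R_r$. Zero stator speed then plays no special role. With one direction, first-order observability can fail, but injecting along the main flux guarantees it at every equilibrium of the domain.

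These results assume that the magnetic energy is known, and the observer requires two minimizations over a compact set at each instant. Its efficient implementation and its use in closed loop are not treated here.
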